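# A Sharp Bound on the Returns of the Hybrid Proximal Extragradient Method for Monotone Inclusions Without Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov and Svaiter proved that their hybrid proximal extragradient method, with relative tolerance $\sigma<1$ and stepsizes bounded away from zero, converges weakly if the maximal monotone operator has a zero and is unbounded otherwise. We sharpen the second alternative under the same hypotheses: among any $n$ consecutive iterates, only $o(n^{3/7})$ lie in a given ball. For every $\sigma\in(0,1)$ this bound is optimal, as examples in $\ell^2$ with affine operators and unbounded stepsizes show. For every such $\sigma$, infinitely many returns to a ball are possible in infinite dimensions even with a constant stepsize. On the other hand, if there is no zero and the stepsizes have infinite sum, the iterates tend to infinity in norm whenever the space is finite-dimensional, the operator is a subdifferential, or its range is bounded away from zero.

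**Mathematics Subject Classifications (2020):** 47H05, 47J25, 65K15.

**Key words:** maximal monotone operator, proximal point method, relative error, inconsistent problem, recurrence.

## 1. Introduction

Let $T$ be a maximal monotone operator on a real Hilbert space $\mathcal H$. We study the inclusion
$$0\in T(x) \tag{1.1}$$
without assuming that it can be solved.

The proximal point method for (1.1) is the iteration $x^{k+1}=J_{c_k}x^k$, where $J_c=(I+cT)^{-1}$. Rockafellar [17] showed that, for $c_k\ge\bar c>0$ and summable errors, the iterates are bounded exactly when (1.1) has a solution. For the exact method with constant stepsize more is known. By results of Bruck and Reich [6] and Baillon, Bruck and Reich [2], the absence of solutions forces $\|x^k\|\to\infty$. The velocity and direction of this escape are studied in [15, 13, 3]; see also the survey [16].

Unboundedness is a much weaker conclusion than $\|x^k\|\to\infty$, since an unbounded sequence may spend almost all of its time in one ball. The two notions differ even for nonexpansive iterations. Edelstein [9] found an affine isometry of $\ell^2$ without fixed points which has an orbit with a convergent subsequence (see also [4]).

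Solodov and Svaiter [18] replaced summable errors by a fixed relative tolerance $\sigma\in[0,1)$, at the price of an extragradient correction. Their scheme is now called the hybrid proximal extragradient (HPE) method. Their main theorem [18, Theorem 3.1] assumes $c_k\ge\bar c>0$ and gives two alternatives: weak convergence to a solution if one exists, and unboundedness if none does. The first alternative has been developed extensively, with complexity bounds [14], additional summable errors [19] and inertial terms [5, 1]. Those results assume solvability. We know of no published strengthening of the second alternative for the general method. The theory of [6, 2] does not apply to it, because HPE steps need not come from a nonexpansive map.

Here we determine how far the second alternative can be strengthened. For $b>0$ put
$$N_b(n)=\sup_{m\ge0}\ \#\{k:\ m\le k<m+n,\ \|x^k\|\le b\}.$$
If (1.1) has no solution and $c_k\ge\bar c>0$, we prove that
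$$N_b(n)=o(n^{3/7})\qquad\text{for every } b>0. \tag{1.2}$$
Equivalently, if the iterates visit some ball more often than (1.2) allows, then a solution exists and the whole sequence converges weakly to one.

For each $\sigma\in(0,1)$, estimate (1.2) cannot be improved under these hypotheses. Our extremal examples are infinite-dimensional and use unbounded stepsizes. A second construction shows that, for each such $\sigma$, the classical conclusion $\|x^k\|\to\infty$ can fail even with $c_k\equiv1$. We recover that conclusion, assuming only $\sum c_k=\infty$, in finite dimensions, for subdifferentials, and when $0\notin\overline{\operatorname{ran}T}$.

The proof of (1.2) cuts the sequence into excursions away from the ball. The energy of an excursion is, up to constants, the sum of its squared step lengths. Once an excursion of large radius $R$ occurs, any string of consecutive excursions either has total energy $O(R)$ or contains a single excursion with energy of order at least $R^2$. A counting argument converts this gap into the exponent $3/7$.

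Section 2 contains estimates for one step. Section 3 presents the method, a model operator and the theorems, which are proved in Section 4. Section 5 gives two applications.

## 2. Approximate Proximal Steps and Their Comparison with Exact Ones

The enlargement of Burachik, Iusem and Svaiter [7] is defined, for $\varepsilon\ge0$, by
$$T^\varepsilon(y)=\{v:\ \langle v-w,y-z\rangle\ge-\varepsilon\ \text{ whenever } w\in T(z)\}.$$

**DEFINITION 2.1** ([18]). A *step* from $x$ with stepsize $c>0$ consists of $y\in\mathcal H$, $\varepsilon\ge0$ and $v\in T^\varepsilon(y)$. We write
$$x^+=x-cv,\qquad d=x-y,\qquad r=y-x^+=cv-d.$$
Given $\sigma\in[0,1)$, the step is *admissible* if $\|r\|^2+2c\varepsilon\le\sigma^2\|d\|^2$. It is *exact* if $r=0$ and $\varepsilon=0$, in which case $x^+=y=J_cx$.

An admissible step satisfies
$$(1-\sigma)\|d\|\le\|x^+-x\|\le(1+\sigma)\|d\|. \tag{2.1}$$
The first lemma is the computation of [18, Lemma 2.3], carried out at an arbitrary point of the graph.

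**LEMMA 2.2.** *For an admissible step and any $w\in T(z)$,*
$$\|x^+-z\|^2+(1-\sigma^2)\|d\|^2+2c\langle w,y-z\rangle\le\|x-z\|^2 .$$

*Proof.* Expanding around $y$ gives
$$\|x-z\|^2-\|x^+-z\|^2=2c\langle v,y-z\rangle+\|d\|^2-\|r\|^2 .$$
Now use $\langle v,y-z\rangle\ge\langle w,y-z\rangle-\varepsilon$ and admissibility. □

In the next lemma the reference point also moves. Comparing two proximal sequences is a classical device (see Kobayashi [12] and [16]); we need a version with relative errors.

**LEMMA 2.3.** *For an admissible step and any $z\in\mathcal H$,*
$$\|x^+-J_cz\|^2\le\|x-z\|^2+\sigma^2\|d\|^2-\|d-(z-J_cz)\|^2 .$$

*Proof.* Let $z^+=J_cz$ and $g=cv-(z-z^+)$. Since $z-z^+\in cT(z^+)$, we have $\langle g,y-z^+\rangle\ge-c\varepsilon$. Also $x-z=(x^+-z^+)+g$ and $x^+=y-r$. Hence
$$\begin{aligned}\|x-z\|^2-\|x^+-z^+\|^2&\ge-2c\varepsilon-2\langle g,r\rangle+\|g\|^2\\&=\|g-r\|^2-(\|r\|^2+2c\varepsilon).\end{aligned}$$
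Finally, $g-r=d-(z-z^+)$. □

When there are no zeros, we work with approximate zeros. For $\delta>0$ define
$$Z_\delta=\{z:\ \|w\|\le\delta\text{ for some }w\in T(z)\},\qquad \varphi_\delta(x)=\operatorname{dist}(x,Z_\delta),$$
with $\varphi_\delta=+\infty$ if $Z_\delta$ is empty. If $w\in T(z)$, then $z=J_c(z+cw)$. Nonexpansiveness of $J_c$ therefore gives
$$z\in Z_\delta\ \Longrightarrow\ \|z-J_cz\|\le c\delta\ \text{ and }\ J_cz\in Z_\delta. \tag{2.2}$$

**LEMMA 2.4.** *Suppose that (1.1) has no solution, and let $s_0=\|J_10\|>0$.*

1. *Each bounded set is disjoint from $Z_\delta$ for some $\delta>0$.*
2. *For each $s\ge s_0$ there are $z$ with $\|z\|=s$ and $w\in T(z)\setminus\{0\}$ such that*
$$\langle w,y-z\rangle\ge\|w\|\,(s-\|y\|)\qquad\text{for all }y\in\mathcal H. \tag{2.3}$$

*Proof.* The graph of $T$ is sequentially closed for the weak × strong topology, which gives item 1.

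Let $z_\lambda=J_\lambda0$, so that $-z_\lambda/\lambda\in T(z_\lambda)$. By item 1, $\|z_\lambda\|\to\infty$ as $\lambda\to\infty$. The resolvent identity gives $\|z_\lambda-z_{\lambda'}\|\le|1-\lambda'/\lambda|\,\|z_\lambda\|$, so $z_\lambda$ is continuous in $\lambda$. Choose $\lambda$ with $\|z_\lambda\|=s$, and take $z=z_\lambda$, $w=-z_\lambda/\lambda$. □

## 3. The Hybrid Proximal Extragradient Method Without Solutions

**ALGORITHM 3.1** ([18]). Fix $x^0\in\mathcal H$ and $\sigma\in[0,1)$. At iteration $k=0,1,\dots$, select $c_k>0$, $\varepsilon_k\ge0$, $y^k\in\mathcal H$ and $v^k\in T^{\varepsilon_k}(y^k)$ with
$$\|c_kv^k+y^k-x^k\|^2+2c_k\varepsilon_k\le\sigma^2\|y^k-x^k\|^2,$$
and set $x^{k+1}=x^k-c_kv^k$.

The following operator, modelled on Edelstein's isometry [9], shows how errors can bring the iterates back. Regard complex $\ell^2$ as a real Hilbert space. Given $\theta_j>0$ and $\rho_j\ge1$ with $\sum_j\theta_j^2\rho_j^2<\infty$, let
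$$T(x)_j=\mathrm i\,\theta_j(x_j-\rho_j),\qquad j\ge1. \tag{3.1}$$
This operator is continuous and affine with skew linear part, hence maximal monotone. It has no zero, because $(\rho_j)\notin\ell^2$. In a step with $\varepsilon=0$ and $v=T(y)$, we treat each coordinate in one of two ways.

An *exact update* has $r_j=0$ and
$$x_j^+-\rho_j=\frac{x_j-\rho_j}{1+\mathrm i c\theta_j},\qquad |d_j|=c\theta_j\,|x_j^+-\rho_j|. \tag{3.2}$$
If $c\theta_j=\tan\alpha$ with $0<\alpha<\pi/2$, it multiplies $x_j-\rho_j$ by $e^{-\mathrm i\alpha}\cos\alpha$.

A *reset* takes $y_j=\rho_j+x_j/(\mathrm ic\theta_j)$, which gives $x_j^+=0$ and $r_j=y_j$.

If we start at $0$, both operations preserve the inequality $|x_j-\rho_j|\le\rho_j$. The error of a reset is therefore bounded by
$$|r_j|\le\rho_j\Big(1+\frac2{c\theta_j}\Big). \tag{3.3}$$
Thus finitely many coordinates can be reset in an admissible step, provided another coordinate moves far enough in that step.

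We now state the results. Theorems 3.1 and 3.2 concern any sequence generated by Algorithm 3.1. The convergence assertion in Theorem 3.1 is that of [18] and is included to display the full alternative.

**THEOREM 3.1.** *Let $c_k\ge\bar c>0$ for all $k$. Either (1.1) is solvable and $\{x^k\}$ converges weakly to a solution, or (1.1) is not solvable and $N_b(n)=o(n^{3/7})$ for every $b>0$.*

**THEOREM 3.2.** *Suppose that (1.1) has no solution and $\sum_kc_k=\infty$. Then $\|x^k\|\to\infty$ in each of the following cases:*

1. *$\mathcal H$ is finite-dimensional;*
2. *$T=\partial f$ for a proper lower semicontinuous convex function $f$;*
3. *$0\notin\overline{\operatorname{ran}T}$.*

*In case 1 there is a unit vector $u$ such that $\langle u,x^k\rangle$ is nondecreasing and tends to $+\infty$. In that case the hypothesis $\sum_kc_k=\infty$ can be replaced by unboundedness of $\{x^k\}$.*

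**THEOREM 3.3.** *Let $\sigma\in(0,1)$, and let $\omega_n>0$ tend to zero. There are an operator of the form (3.1) and a sequence generated by Algorithm 3.1, with $c_k\ge1$ and $\varepsilon_k=0$, such that*
$$\#\{1\le k\le n:\ \|x^k\|\le2\}\ge\omega_n\,n^{3/7}\qquad\text{for infinitely many }n.$$

**THEOREM 3.4.** *Let $\sigma\in(0,1)$. There are a maximal monotone operator without zeros on a separable Hilbert space and a sequence generated by Algorithm 3.1, with $c_k\equiv1$ and $\varepsilon_k=0$, which has a bounded subsequence.*

## 4. Asymptotic Analysis

Write $a_k=\|x^k-y^k\|$ and $\beta=(1-\sigma)/2$. Given $m$, the *exact orbit from $x^m$* is defined by $z^m=x^m$ and $z^{k+1}=J_{c_k}z^k$ for $k\ge m$. Summing Lemma 2.3 gives
$$\|x^n-z^n\|^2\le\sigma^2\sum_{k=m}^{n-1}a_k^2\qquad(n\ge m). \tag{4.1}$$

**LEMMA 4.1.** *Let $\delta>0$.*

1. *If $Z_\delta\neq\emptyset$ and $c_k\delta\le\beta a_k$, then $\varphi_\delta(x^{k+1})^2\le\varphi_\delta(x^k)^2-\frac\beta2a_k^2$.*
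2. *If $c_m\delta\ge2a_m$, then $\varphi_\delta(x^n)^2\le\sigma^2\sum_{k=m}^{n-1}a_k^2$ for all $n>m$.*

*Proof.* For item 1, take $z\in Z_\delta$. By (2.2) and Lemma 2.3,
$$\varphi_\delta(x^{k+1})^2\le\|x^k-z\|^2-\big((1-\beta)^2-\sigma^2\big)a_k^2 .$$
The coefficient equals $\beta(1+3\sigma)/2\ge\beta/2$. Take the infimum over $z$.

For item 2, consider the exact orbit from $x^m$. Lemma 2.3 with $z=x^m$ gives $\|z^m-z^{m+1}\|\le(1+\sigma)a_m\le c_m\delta$. Hence $z^{m+1}\in Z_\delta$, and $z^n\in Z_\delta$ for all $n>m$ by (2.2). Apply (4.1). □

### 4.1. Excursions

In this subsection we assume that (1.1) has no solution, that $b\ge1$, and that $\|x^k\|\le b$ for infinitely many $k$. We call these indices *visits* and list them as $k_0<k_1<\cdots$.

The $i$th *excursion* is the index set $I_i=\{k_i,\dots,k_{i+1}-1\}$. A *run* is a union of finitely many consecutive excursions. It thus has the form $I=\{m,\dots,n-1\}$, where $m$ and $n$ are visits. Its *energy*, *radius* and *total stepsize* are
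$$E(I)=\sum_{k\in I}a_k^2,\qquad R(I)=\max_{k\in I}\|y^k\|,\qquad t(I)=\sum_{k\in I}c_k .$$

**LEMMA 4.2.** *Let $I$ be a run and $R\ge\max\{R(I),b,s_0\}$. Then*
$$(1-\sigma^2)E(I)\le8bR,\qquad\text{and}\qquad\varphi_\delta(0)\le2R\ \text{ for }\ \delta=4b/t(I).$$

*Proof.* Take $(z,w)$ from Lemma 2.4 with $s=2R$. Then $\langle w,y^k-z\rangle\ge R\|w\|$ for $k\in I$. Summing Lemma 2.2 over $I$ yields
$$(1-\sigma^2)E(I)+2t(I)R\|w\|\le(2R+b)^2-(2R-b)^2=8bR .$$
This gives the energy bound and $\|w\|\le4b/t(I)$. □

Put
$$\eta=\frac{\sqrt{1-\sigma^2}}8,\qquad R_*=\max\Big\{s_0,\frac{8b}{\beta\eta^2}\Big\},$$
and note that $R_*\ge2b/\eta$. The next lemma is the energy gap described in the introduction. The excursion and the run in its statement may lie anywhere in the sequence.

**LEMMA 4.3.** *Suppose that some excursion has radius $R\ge R_*$. If every excursion in a run $I$ has energy less than $\eta^2R^2/4$, then $E(I)\le24bR/\beta$.*

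*Proof.* Let $I'$ be an excursion of radius $R$, and set
$$\delta=\frac{4b}{t(I')},\qquad\delta'=\frac{\eta^2R}{t(I')}\ge\frac{2\delta}\beta .$$
We claim that
$$\varphi_\delta(0)\le2R,\qquad\varphi_{\delta'}(0)\ge\eta R. \tag{4.2}$$
The first inequality is Lemma 4.2. If the second fails, there is $w\in T(z)$ with $\|w\|\le\delta'$ and $\|z\|<\eta R$. Then $\langle w,y^k-z\rangle\ge-2\delta'R$ on $I'$. Summing Lemma 2.2 from the beginning of $I'$ up to any $k\in I'$, we obtain
$$\|x^{k+1}-z\|^2+(1-\sigma^2)a_k^2\le(b+\eta R)^2+4t(I')\delta'R\le8\eta^2R^2 .$$
Consequently
$$\|y^k\|\le\|z\|+\|x^{k+1}-z\|+a_k\le\tfrac18R+\tfrac38R+\tfrac38R<R$$
for every $k\in I'$. This contradicts $R(I')=R$ and proves (4.2).

Now suppose that $c_k\delta>\beta a_k$ for some $k\in I$, so that $c_k\delta'\ge2a_k$. Let $k'$ be the first visit after $k$. The indices $k,\dots,k'-1$ belong to one excursion of $I$, so Lemma 4.1(2) gives $\varphi_{\delta'}(x^{k'})<\eta R/2$. But (4.2) gives $\varphi_{\delta'}(x^{k'})\ge\eta R-b\ge\eta R/2$, a contradiction.

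Hence Lemma 4.1(1) applies at every index of $I=\{m,\dots,n-1\}$. Since $\varphi_\delta$ is 1-Lipschitz,
$$\tfrac\beta2E(I)\le\varphi_\delta(x^m)^2-\varphi_\delta(x^n)^2\le2b\cdot2(2R+b)\le12bR .\qquad□$$

Set $n_i=\#I_i$, $E_i=E(I_i)$ and $R_i=\max\{R(I_i),R_*\}$.

**COROLLARY 4.4.** *If $c_k\ge\bar c>0$ for all $k$, there is $K\ge1$ with the following properties.*

- **(A)** *$E_i\ge1/K$ and $n_iE_i\ge R_i^2/K$ for every $i$.*
- **(B)** *Every run $I$ satisfies $E(I)\le K\max\{R_i:I_i\subset I\}$.*
- **(C)** *Let $L$ be any of the numbers $R_i$. If all excursions in a run $I$ have energy less than $L^2/K$, then $E(I)\le KL$.*

*Proof.* Choose $\delta_0>0$ such that $Z_{\delta_0}$ misses the closed ball of radius $b+3$ about $0$. Let $e_0=\min\{1,\bar c\delta_0/2\}$. If $a_k\le e_0$ at a visit $k$, then $\|x^{k+1}\|\le b+2$ by (2.1), while $\varphi_{\delta_0}(x^{k+1})<1$ by Lemma 4.1(2). This is impossible, so $E_i\ge e_0^2$ for all $i$. Take
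$$K=\max\{R_*^2/e_0^2,\ 4/\eta^2,\ 24b/\beta\}.$$
Then $E_i\ge R_*^2/K\ge1/K$. This proves the first part of (A), and the second part when $R_i=R_*$. If $R_i>R_*$, then (2.1) and the Cauchy–Schwarz inequality give $R_i\le b+2\sqrt{n_iE_i}$, whence $n_iE_i\ge R_i^2/16\ge R_i^2/K$.

Property (B) follows from Lemma 4.2. Property (C) follows from Lemma 4.3 if $L>R_*$, and is vacuous if $L=R_*$. □

The counting argument uses only (A)–(C). In it, $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $K$.

**LEMMA 4.5.** *Assume (A)–(C), and let $L_0\ge2K^2$ be one of the numbers $R_i$. A run with $p$ excursions and $n$ indices satisfies*
$$p\lesssim L_0+(L_0n)^{1/3}+(n/L_0)^{3/7}.$$

*Proof.* Given $L_j$, let $S_j$ be the set of those excursions of the run whose energy is at least $L_j^2/K$. If $S_j\ne\emptyset$, let $L_{j+1}$ be the smallest $R_i$ among its members. By (B),
$$L_{j+1}\ge L_j^2/K^2\ge2L_j. \tag{4.3}$$
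So the sets $S_j$ are nested, and there is a first $\ell$ with $S_\ell=\emptyset$. Put $h_j=1+\#S_j$, so that $h_\ell=1$.

Removing $S_j$ leaves at most $h_j$ runs, and (C) applies to each with $L=L_j$. Thus, summing over the remaining excursions,
$$\sum_{I_i\notin S_j}E_i\le Kh_jL_j\qquad(0\le j\le\ell). \tag{4.4}$$
Since $E_i\ge1/K$, it follows that
$$p\lesssim h_jL_j\qquad(0\le j\le\ell). \tag{4.5}$$

For $1\le j\le\ell$, let $q_j=h_{j-1}/h_j\ge1$. The set $S_{j-1}\setminus S_j$ has $(q_j-1)h_j$ members, each of energy at least $L_{j-1}^2/K$. Hence (4.4) gives $(q_j-1)L_{j-1}^2\le K^2L_j$. Together with (4.3), this yields
$$q_jL_{j-1}^2\lesssim L_j. \tag{4.6}$$

Each of these members also has $R_i\ge L_j$. By (A), the Cauchy–Schwarz inequality and (4.4),
$$(q_j-1)h_jL_j\le\sum_{I_i\in S_{j-1}\setminus S_j}\sqrt{Kn_iE_i}\le K\sqrt{nh_jL_j},$$
so $(q_j-1)^2h_jL_j\le K^2n$. Moreover, (A) and (B) give $n_i\ge R_i/K^2$. Summing this over the nonempty set $S_{j-1}$ and using $h_j\le2\,\#S_{j-1}$, we get $h_jL_j\le2K^2n$. These two bounds imply
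$$q_j^2h_jL_j\lesssim n. \tag{4.7}$$

If $\ell=0$, then $p\lesssim L_0$ by (4.5). If $\ell=1$, then $p\lesssim q_1L_0$ and $q_1^3L_0^2\lesssim n$, so $p^3\lesssim L_0n$.

Suppose that $\ell\ge2$, and write $q=q_\ell$, $q'=q_{\ell-1}$. Then $h_{\ell-1}=q$ and $h_{\ell-2}=qq'$. From (4.6) and (4.7),
$$n\gtrsim q^3L_{\ell-1}^2,\qquad n\gtrsim q\,(q')^2L_{\ell-1},\qquad L_{\ell-1}\gtrsim q'L_{\ell-2}^2 .$$
Multiply the square of the first inequality by the second, and then use the third and (4.5):
$$n^3\gtrsim q^7(q')^2L_{\ell-1}^5\gtrsim(qq')^7L_{\ell-2}^{10}\gtrsim p^7L_{\ell-2}^3\ge p^7L_0^3 .\qquad□$$

### 4.2. The escape theorems

*Proof of Theorem 3.1.* In the solvable case, weak convergence to a solution is [18, Theorem 3.1].

Suppose that there is no solution. We may take $b\ge1$. If there are finitely many visits, $N_b$ is bounded. Otherwise Corollary 4.4 applies. By (A) and (B), a run of $p$ excursions contains one with $R_i\ge p/K^2$, so the numbers $R_i$ are unbounded.

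If $n$ consecutive indices contain $p+1\ge2$ visits, they contain a run of $p$ excursions. Lemma 4.5 therefore gives
$$\limsup_{n\to\infty}\frac{N_b(n)}{n^{3/7}}\lesssim L_0^{-3/7}.$$
Since $L_0$ can be chosen arbitrarily large with $K$ fixed, the upper limit is zero. □

*Proof of Theorem 3.2.* First, $\{y^k\}$ is unbounded. Indeed, suppose that $\|y^k\|\le R$ for all $k$, where $R\ge s_0$, and take $(z,w)$ from Lemma 2.4 with $s=2R$. Lemma 2.2 gives $2R\|w\|\sum_kc_k\le\|x^0-z\|^2$, which is impossible. By (2.1), $\{x^k\}$ is unbounded as well.

*Case 1.* From here on we use only the absence of solutions and the unboundedness of $\{x^k\}$. As in Kohlberg and Neyman [13], the linear functional will come from the resolvent curve.

Consider the infinitely many $n$ for which $M_n:=\|x^n\|=\max_{k\le n}\|x^k\|\ge s_0$. Along these indices $M_n\to\infty$. With $\Gamma=3/(1-\sigma)$, (2.1) gives $\|y^k\|\le\Gamma M_n$ for $k<n$. Take $(z_n,w_n)$ from Lemma 2.4 with $s=\Gamma M_n$, so that
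$$\langle w_n,y^k-z_n\rangle\ge0\qquad(k<n). \tag{4.8}$$
Lemma 2.2 gives $\|x^n-z_n\|\le\|x^0-z_n\|$, that is,
$$\Big\langle\frac{z_n}{\|z_n\|},\frac{x^n-x^0}{M_n}\Big\rangle\ge\frac{M_n^2-\|x^0\|^2}{2\Gamma M_n^2}.$$
Pass to a subsequence along which $z_n/\|z_n\|$ converges in norm to a unit vector $u$. Then $\langle u,x^n\rangle\to+\infty$ along this subsequence.

For fixed $k$ and $n>k$, (4.8) and $v^k\in T^{\varepsilon_k}(y^k)$ imply $\langle v^k,y^k-z_n\rangle\ge-\varepsilon_k$. Dividing by $\|z_n\|$ and passing to the limit gives $\langle v^k,u\rangle\le0$. So $\langle u,x^k\rangle$ is nondecreasing, and it tends to $+\infty$.

In the remaining cases suppose, for a contradiction, that some ball of radius $b\ge1$ about $0$ is visited infinitely often.

*Case 2.* Let $I=\{m,\dots,n-1\}$ be a run, with energy $E$, and let $\{z^k\}$ be the exact orbit from $x^m$. We use the self-contractedness of proximal sequences (cf. [8]). For $k\in I$ we have $f(z^n)\le f(z^{k+1})$, so the subgradient inequality gives $\langle z^k-z^{k+1},z^n-z^{k+1}\rangle\le0$. Hence $\|z^k-z^n\|$ is nonincreasing for $m\le k\le n$. By (4.1),
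$$\|z^k\|\le\|z^m\|+2\|z^n\|\le3b+2\sqrt E .$$
Using (4.1) again, together with $a_k\le\sqrt E$, we get $R(I)\le3b+4\sqrt E$. Combined with the energy bound of Lemma 4.2, this bounds $R(I)$ independently of $I$. That contradicts the unboundedness of $\{y^k\}$.

*Case 3.* There are runs with $t(I)$ arbitrarily large. By Lemma 4.2, $Z_\delta\neq\emptyset$ for all $\delta>0$, so $0\in\overline{\operatorname{ran}T}$, a contradiction. □

### 4.3. Optimality of the exponent

*Proof of Theorem 3.3.* We use (3.1), starting from $x^0=0$. Let $q_1,q_2,\dots$ be positive integers, to be chosen at the end. Set $\Lambda=12/\sigma$ and $\rho_0=\theta_0=1$, and for $j\ge1$ define
$$\rho_j=2^j\Lambda^2q_j\rho_{j-1}^2,\qquad\gamma_j=\frac{\Lambda\rho_{j-1}}{\rho_j},\qquad m_j=\Big\lceil\frac{4\pi^2}{\gamma_j^2}\Big\rceil,\qquad\alpha_j=\frac{2\pi-\gamma_j}{m_j}.$$
Then
$$0<\alpha_j\le\gamma_j<1,\qquad m_j\alpha_j^2\le\gamma_j^2,\qquad\rho_jq_j\gamma_j^2=2^{-j}. \tag{4.9}$$

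*The schedule.* A *turn of level $j$*, denoted by $U_j$, consists of $m_j$ exact steps with stepsize $\tan\alpha_j/\theta_j$, followed by one step with stepsize $\tan\gamma_j/\theta_j$. In this last step the coordinates $l<j$ are reset and all others are updated exactly. Define finite lists of steps by concatenation:
$$B_0=\emptyset,\qquad B_j=B_{j-1}(U_jB_{j-1})^{q_j}.$$
Let $t_j$ be the sum of the stepsizes in $B_j$. Choose $\theta_j>0$ recursively, so small that
$$\theta_j\le\alpha_j\theta_{j-1},\qquad\theta_j\rho_j\big(1+(q_j+1)t_{j-1}\big)\le2^{-j}. \tag{4.10}$$
Then (3.1) is well defined, and every stepsize $c$ in $U_j$ satisfies $c\theta_l\ge1$ for $0\le l<j$. In particular $c\ge1$.

Each $B_{j-1}$ is an initial segment of $B_j$, so these lists determine an infinite schedule. For each $j$, the schedule consists of copies of $B_j$ separated by single turns of higher level.

*Every turn ends in the ball of radius 2.* Fix $j$. After a turn of higher level, $x_j=0$. Thus each copy of $B_j$ begins with $x_j=0$, and coordinate $j$ is updated exactly throughout that copy.

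A turn of level $j$ has total angle $2\pi$ in coordinate $j$. It multiplies $x_j-\rho_j$ by the real number
$$(\cos\alpha_j)^{m_j}\cos\gamma_j\in[1-\gamma_j^2,1].$$
Any other step in the copy multiplies $x_j-\rho_j$ by a number of modulus at most one, which is within $c\theta_j$ of $1$. The stepsizes of these other steps sum to $(q_j+1)t_{j-1}$. By (4.9) and (4.10), at the end of any turn in the copy,
$$|x_j|\le\rho_jq_j\gamma_j^2+\rho_j\theta_j(q_j+1)t_{j-1}\le2^{1-j}. \tag{4.11}$$
So $|x_j|\le2^{1-j}$ for every $j$ at the end of every turn, and there $\|x\|\le2$.

*All steps are admissible.* Only the last step of a turn $U_j$ needs checking. By (3.3) and $\rho_l\ge2\rho_{l-1}$,
$$\|r\|\le3\sum_{1\le l<j}\rho_l\le6\rho_{j-1}.$$
By (3.2) and (4.11),
$$\|d\|\ge|d_j|\ge(\rho_j-1)\tan\gamma_j\ge\rho_j\gamma_j/2=6\rho_{j-1}/\sigma .$$

*Counting.* The list $B_j$ contains $p_j=\prod_{l\le j}(q_l+1)-1$ turns. Its length $\nu_j$ satisfies
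$$\nu_j=(q_j+1)\nu_{j-1}+q_j(m_j+1),\qquad\text{where}\quad m_j\le1+4\pi^2\,4^j\Lambda^2q_j^2\rho_{j-1}^2 .$$
Let $j$ be even, suppose that $q_1,\dots,q_{j-2}$ have been chosen, and put $q_{j-1}=Q^2$, $q_j=Q$. As $Q\to\infty$,
$$\rho_{j-1}=O(Q^2),\quad m_{j-1}=O(Q^4),\quad\nu_{j-1}=O(Q^6),\quad m_j=O(Q^6),\quad\nu_j=O(Q^7),$$
while $p_j\ge Q^3$. Hence $p_j\ge\kappa_j\nu_j^{3/7}$ with $\kappa_j>0$ independent of $Q$. Since $\nu_j\to\infty$ with $Q$, we can fix $Q$ so that $\omega_{\nu_j}\le\kappa_j$. The assertion then holds with $n=\nu_j$ for every even $j$. □

### 4.4. Returns with a constant stepsize

Above, a large stepsize produced the long step needed for a reset. When $c_k\equiv1$, we produce it by accumulating small errors in auxiliary coordinates. The use of fresh coordinates at each iteration, with harmonic weights, resembles the last-iterate lower bounds for subgradient methods in [10]. All steps in this subsection have $c=1$ and $\varepsilon=0$.

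**LEMMA 4.6.** *For every sufficiently large integer $m$ there are a maximal monotone operator $G_m$ on a Euclidean space and a unit vector $u^0$ such that $0,-u^0\in G_m(0)$, and the points $u^{k+1}=(I+G_m)^{-1}u^k$ satisfy*
$$\|u^k-u^{k+1}\|^2\ge\frac1{6m}\quad(0\le k\le m-m^{3/4}),\qquad\|u^m\|\le m^{-2}.$$

*Proof.* Let $D=\lceil m-m^{3/4}/4\rceil$, and let $\mathbf e_0,\dots,\mathbf e_{D-1}$ be the standard basis of $\mathbb R^D$. Define the shift $W$ by $W\mathbf e_l=\mathbf e_{l+1}$ for $l<D-1$ and $W\mathbf e_{D-1}=0$.

The matrix $P=(I+W)/2$ is invertible, and $\langle u-Pu,Pu\rangle=(\|u\|^2-\|Wu\|^2)/4\ge0$. Hence
$$G_m=P^{-1}-I+N_{\mathbb R^D_+}$$
is maximal monotone, where the last term is the normal cone operator. Its resolvent agrees with $P$ on $\mathbb R^D_+$, and $G_m(0)=-\mathbb R^D_+$. Take $u^0=P^m\mathbf e_0/\|P^m\mathbf e_0\|$.

The vector $P^s\mathbf e_0$ consists of the first $D$ entries of the binomial distribution $g_s=\big(2^{-s}\binom sl\big)_{l\ge0}$. Vandermonde's identity and the parallelogram law give
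$$\|g_s\|^2=4^{-s}\binom{2s}s\sim\frac1{\sqrt{\pi s}},\qquad\|g_s-g_{s+1}\|^2=\|g_s\|^2-\|g_{s+1}\|^2=\frac{\|g_s\|^2}{2s+2}.$$
For $m\le s<2m$ it follows that
$$\frac{\|g_s-g_{s+1}\|^2}{\|g_m\|^2}\ge\frac{\|g_{2m}\|^2}{4m\|g_m\|^2}=\frac{1+o(1)}{4\sqrt2\,m}.$$

By Hoeffding's inequality [11], each tail of $g_s$ at distance at least $\tau$ from $s/2$ has mass at most $e^{-2\tau^2/s}$. So, for large $m$ and $m\le s\le2m-m^{3/4}+1$, the mass of $g_s$ on $\{l\ge D\}$ is at most $e^{-\sqrt m/25}$. The same bound holds for the mass of $g_{2m}$ on $\{l<D\}$. These quantities decay faster than any power of $m$, and $4\sqrt2<6$. Both assertions follow. □

**LEMMA 4.7.** *Let $\sigma\in(0,1)$ and $\delta,M>0$. There are a maximal monotone operator $G$ on a Euclidean space, with $0\in G(0)$, and a finite list of successive steps for $G$, starting at $0$, such that:*

1. *each step satisfies $\|r\|^2\le\sigma^2\|d\|^2+\delta^2$;*
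2. *the last step has $r=0$ and $\|d\|\ge M$;*
3. *the final point has norm at most $\delta$.*

*Proof.* We choose a large integer $h$, and then a larger integer $N$. Put
$$\xi=\sigma^2/12,\qquad\lambda_m^2=h^2M^2(h/m)^\xi\quad(h\le m\le N).$$
Let $G$ be a product of factors indexed by $m=h,\dots,N$. For $m>h$ the factor is $\lambda_mG_m(\cdot/\lambda_m)$, with its unit vector $u^0$ from Lemma 4.6. For $m=h$ it is $M+N_{\mathbb R_+}$ on $\mathbb R$, with $u^0=1$.

Label the steps backwards, as $N,N-1,\dots,0$. Factor $m$ rests at $0$ until step $m$. There it takes $y=0$ and $v=-\lambda_mu^0$, and so moves to $\lambda_mu^0$ with an error of norm $\lambda_m$. Its remaining $m$ steps are exact. Thus step $j$ has $\|r\|=\lambda_j$ if $j\ge h$, and $r=0$ otherwise.

Factor $h$ travels from $hM$ to $0$ in $h$ steps of length $M$, which gives item 2. For large $h$, the squared norm of the final point is at most
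$$h^2M^2\sum_{m>h}m^{-4}\le M^2/h\le\delta^2,$$
which gives item 3.

As $j\to\infty$, the quantity $j^\xi\sum_{j<m\le j^{4/3}}m^{-1-\xi}$ tends to $1/\xi$. Take $h$ so large that it is at least $1/(2\xi)$ for all $j\ge h$. At step $j$, a factor $m>j\ge h$ moves from $\lambda_mu^k$ to $\lambda_mu^{k+1}$, where $k=m-1-j$. For $h\le j\le N^{3/4}$, Lemma 4.6 therefore gives
$$\|d\|^2\ge\sum_{j<m\le j^{4/3}}\frac{\lambda_m^2}{6m}\ge\frac{\lambda_j^2}{12\xi}=\frac{\|r\|^2}{\sigma^2}.$$
Finally, choose $N$ so large that $\lambda_j\le\delta$ whenever $j>N^{3/4}$. This proves item 1. □

*Proof of Theorem 3.4.* Let $\nu_0=0$. For $j\ge1$ define recursively
$$\delta_j=\frac{2^{-j}}{1+\nu_{j-1}},\qquad M_j=1+\frac1\sigma\sum_{1\le l<j}\rho_l\Big(1+\frac2{\theta_l}\Big).$$
Apply Lemma 4.7 with $\delta=\sigma\delta_j/2$ and $M=M_j$, obtaining an operator $G^{(j)}$ and a list of $\ell_j$ steps. Choose an integer $\nu_j\ge\max\{40,\nu_{j-1}+\ell_j\}$ such that $\theta_j:=\tan(2\pi/\nu_j)\le\delta_j$, and put $\rho_j=\delta_j/\theta_j\ge1$.

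Consider the Hilbert direct sum of the operator (3.1) and all the $G^{(j)}$. Since $0\in G^{(j)}(0)$, its resolvent is defined everywhere, so it is maximal monotone. It has no zero.

Start at $0$. During the iterations $\nu_j-\ell_j\le k<\nu_j$, follow the list of Lemma 4.7 in the factor $G^{(j)}$. At iteration $\nu_j-1$, also reset the coordinates $l<j$ of (3.1). Make all other updates exactly.

Coordinate $j$ of (3.1) is updated exactly for $k<\nu_j$, and
$$\big(\cos(2\pi/\nu_j)\big)^{\nu_j}\ge1-2\pi^2/\nu_j\ge\tfrac12 .$$
By (3.2), $|d_j|\ge\delta_j/2$ at these iterations. Together with Lemma 4.7(1), this proves admissibility for $\nu_{j-1}\le k<\nu_j-1$. At $k=\nu_j-1$, the only errors come from the resets. Their total norm is at most $\sigma M_j$ by (3.3), so this step is admissible by Lemma 4.7(2).

It remains to bound $x^{\nu_j}$. In the factor (3.1), the coordinates $l<j$ vanish. Coordinate $j$ has completed a full rotation, so $|x_j|\le2\pi^2\rho_j/\nu_j\le\pi\delta_j$. For $l>j$ we have $|x_l|\le\nu_j\delta_l\le2^{-l}$.

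The component in the factor $G^{(l)}$ is zero if $l>j$. If $l\le j$, its norm is at most $2^{-l}$, by Lemma 4.7(3) and because exact steps for $G^{(l)}$ do not increase the norm. Hence $\{x^{\nu_j}\}$ is bounded. □

## 5. Some Applications

### 5.1. Tseng's splitting method

Let $T=A+B$, where $A:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz and $B$ is maximal monotone. Tseng's method [20], without its optional projection, is
$$y^k=(I+c_kB)^{-1}(x^k-c_kA(x^k)),\qquad x^{k+1}=y^k-c_k\big(A(y^k)-A(x^k)\big).$$
For $0<c_k\le\sigma/L$ with $\sigma<1$, it is an instance of Algorithm 3.1 [18, Section 5.1].

Suppose that $A+B$ has no zero. If $\inf_kc_k>0$, then (1.2) holds by Theorem 3.1. If $\mathcal H$ is finite-dimensional and $\sum_kc_k=\infty$, then $\|x^k\|\to\infty$ by Theorem 3.2.

### 5.2. A regularized Newton method

Let $F:\mathbb R^n\to\mathbb R^n$ be monotone with $\gamma$-Lipschitz Jacobian, and consider
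$$y^k=x^k-c_k\big(I+c_k\nabla F(x^k)\big)^{-1}F(x^k),\qquad x^{k+1}=x^k-c_kF(y^k),$$
where $0.1\le c_k\sqrt{\gamma\|F(x^k)\|}\le1$. By [18, Section 5.2], this is an instance of Algorithm 3.1 with $\sigma=1/2$, and it converges when $F$ has a zero.

Suppose that $F$ has no zero. If the iterates were bounded, we would have $\inf_kc_k>0$, contradicting Theorem 3.1. So they are unbounded, and the last assertion of Theorem 3.2 gives $\|x^k\|\to\infty$. No lower bound on the stepsizes has to be assumed.

## 6. Concluding Remarks

Under the hypotheses of the Solodov–Svaiter theorem, the HPE iterates for an unsolvable problem visit each ball only $o(n^{3/7})$ times in any $n$ consecutive iterations. This estimate is optimal for every fixed $\sigma\in(0,1)$. In finite dimensions each ball is visited only finitely often.

Two questions remain open. For stepsizes bounded both above and away from zero, Theorem 3.4 shows that infinitely many returns are possible, but we have not determined their largest possible frequency. Also, our examples use the freedom of the relative error criterion, so they do not decide whether a particular instance, such as Tseng's method, can return infinitely often in an infinite-dimensional space.
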